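\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\inner}[2]{\left\langle #1 \mid #2 \right\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\id}{\mathbf{1}}
\newcommand{\T}{\mathrm{MM}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Matrix multiplication algorithms from zero diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grochow and Moore showed that the $n \times n$ matrix multiplication tensor is a sum of $n^3-n+1$ rank-1 tensors, all but one of which form a group orbit. For $n=2$ this is Strassen's algorithm. We give a simpler proof. Any $n \times n$ matrix $A$ lifts to an $(n+1) \times (n+1)$ matrix that has zero diagonal in one basis, and is block triangular with blocks $-\tr A$ and $A$ in another. Writing the trace of a product of three lifts in both bases gives the decomposition, with no cross terms to cancel. The proof works for all $n$ and over any commutative ring. Applied to a regular simplex in $\R^n$, it yields Grochow and Moore's formula term for term.
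\end{abstract}

\section{Introduction}

Fast matrix multiplication began with Strassen's discovery that seven multiplications suffice for $2 \times 2$ matrices~\cite{strassen}. His formulas are easy to check, but checking them does not explain why they exist, and many authors have looked for an explanation; see~\cite{IL} for a history. Grochow and Moore~\cite{GM16} found one by searching for algorithms made of group orbits. Their main result places Strassen's algorithm in an infinite family: if $w_1,\ldots,w_{n+1} \in \R^n$ are unit vectors at the vertices of a regular simplex, then the matrix multiplication tensor is
\begin{equation}
\label{eq:GM}
\T_n = \id^{\otimes 3}
+ \left( \frac{n}{n+1} \right)^3 \sum_{i,j,k \text{ distinct}}
\ket{w_i}\bra{w_j-w_i} \otimes
\ket{w_j}\bra{w_k-w_j} \otimes
\ket{w_k}\bra{w_i-w_k} \, .
\end{equation}
In particular, its rank is at most $n^3-n+1$. The interest of~\eqref{eq:GM} lies in its symmetry and in what it explains, since already for $n=3$ it has $25$ terms against Laderman's $23$~\cite{laderman}.

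The simplest proof of~\eqref{eq:GM} that we know of is in their sequel~\cite{GM17}, which streamlines the one in~\cite[Section~5]{GM16}. It shows that the simplex is a 2-design, expands the sum in~\eqref{eq:GM} into eight triple sums, argues that six of these vanish, and identifies the other two as $\T_n$ and $-\id^{\otimes 3}$. For $n=2$ there are later proofs over any field. Ikenmeyer and Lysikov~\cite{IL} use the multiplication table of two special bases, Ikenmeyer and Moosbauer~\cite{IM} add and subtract a well-chosen orbit, and Jacob~\cite{jacob} uses a volume form on the $2 \times 2$ matrices modulo scalars. These three do not treat larger $n$.

In this note we observe that the sum in~\eqref{eq:GM} is the \emph{schoolbook} algorithm for $(n+1) \times (n+1)$ matrices with zero diagonal, which takes $(n+1)n(n-1) = n^3-n$ multiplications. The term $\id^{\otimes 3}$ corrects for the extra dimension. The resulting proof never expands a product of differences, so no unwanted terms arise, and it produces the formula without our having to know it in advance. It needs no designs or representation theory, only the fact that the trace is independent of the basis. It also needs no division or square roots, so it gives an algorithm over arbitrary rings, as asked for in~\cite[Question~4.2]{GM17}.

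The decomposition, and the idea of building it from $n+1$ vectors that sum to zero, are Grochow and Moore's. Adding a row and column to a matrix in order to control its row and column sums is also an old device. It appears in Pan's method of implicit canceling~\cite{pan} (see also~\cite{SZ}), and in the checksum matrices of Huang and Abraham~\cite{HA}, who use these sums to recover an entry of the product. The step we have not found in the literature is to use the extra dimension to clear the diagonal.

Section~\ref{sec:strassen} illustrates the idea by deriving Strassen's original formulas. The general proof, in Section~\ref{sec:general}, does not depend on this example. Section~\ref{sec:orbits} translates the result into the notation of~\eqref{eq:GM}.

\section{Background}
\label{sec:prelim}

A standard reference for tensor rank and bilinear algorithms is~\cite{BCS}. Let $R$ be a commutative ring with unit. We pair $n \times n$ matrices over $R$ by $\inner{X}{A} = \sum_{p,q} X_{pq} A_{pq}$, and pair tensor products factor by factor. Thus $\inner{\id}{A} = \tr A$, where $\id$ is the identity matrix. The tensor $\T_n \in (R^{n \times n})^{\otimes 3}$ is determined by
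\[
\inner{\T_n}{A \otimes B \otimes C} = \tr ABC \, .
\]
Writing $\T_n$ as a sum of $r$ tensors $X \otimes Y \otimes Z$ is therefore the same as writing $\tr ABC$ as a sum of $r$ products $f(A)\,g(B)\,h(C)$ of linear forms. The least such $r$ is the \emph{rank} of $\T_n$. Extracting the coefficient of $C_{qp}$ from such a sum expresses each entry $(AB)_{pq}$ in terms of the $r$ products $f(A)\,g(B)$.

Our matrices act on row vectors from the right. In Section~\ref{sec:orbits} we follow~\cite{GM16} in writing $\bra{v}$ for a row vector and $\ket{v}$ for the corresponding column.

\section{Using a zero diagonal to rediscover Strassen}
\label{sec:strassen}

The vectors $w_1 = (1,0)$, $w_2 = (0,-1)$, $w_3 = (-1,1)$ sum to zero, and any two of them form a basis. So, given a $2 \times 2$ matrix $A$, we can write each $w_i A$ as a combination of the two vectors \emph{other than} $w_i$. If $W$ is the matrix with rows $w_i$, this reads $\hat{A} W = WA$, where
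\[
\hat{A} = - \begin{pmatrix}
0 & A_{11}+A_{12} & A_{11} \\
A_{21}+A_{22} & 0 & A_{22} \\
A_{11}-A_{21} & A_{22}-A_{12} & 0
\end{pmatrix} .
\]
Define $\hat{B}$ in the same way. Since $\hat{A}\hat{B}W = WAB$, we can read off $AB$ from $\hat{A}\hat{B}$.

Because the diagonals are zero, each of the six off-diagonal entries of $\hat{A}\hat{B}$ is a single product. Moreover, every column of $\hat{A}$ sums to $-\tr A$, and similarly for $\hat{B}$, so every column of $\hat{A}\hat{B}$ sums to $(\tr A)(\tr B)$. This seventh product gives all three diagonal entries by subtraction.

Up to sign, these are exactly the products that Strassen called $\mathrm{I},\ldots,\mathrm{VII}$, with $\mathrm{I} = (\tr A)(\tr B)$. In his notation,
\[
\hat{A}\hat{B} = \begin{pmatrix}
\mathrm{I}+\mathrm{IV}+\mathrm{VII} & -\mathrm{III} & \mathrm{V} \\
-\mathrm{IV} & \mathrm{I}+\mathrm{III}+\mathrm{VI} & \mathrm{II} \\
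-\mathrm{VII} & -\mathrm{VI} & \mathrm{I}-\mathrm{II}-\mathrm{V}
\end{pmatrix} ,
\]
and the first two rows of $\hat{A}\hat{B}W = WAB$ give his formulas
\[
AB = \begin{pmatrix}
\mathrm{I}+\mathrm{IV}-\mathrm{V}+\mathrm{VII} & \mathrm{III}+\mathrm{V} \\
\mathrm{II}+\mathrm{IV} & \mathrm{I}+\mathrm{III}-\mathrm{II}+\mathrm{VI}
\end{pmatrix} .
\]

\section{The construction for general $n$}
\label{sec:general}

Let $w_1,\ldots,w_n$ be any basis of $R^n$, and let $w_{n+1} = -(w_1+\cdots+w_n)$. Then $\sum_j x_j w_j = 0$ if and only if all $n+1$ coefficients $x_j$ are equal. Every vector is thus a combination of the $w_j$, uniquely up to adding a constant to all the coefficients, and we can choose this constant to make any one coefficient vanish. So for each $A \in R^{n \times n}$ there is a unique $(n+1) \times (n+1)$ matrix $\hat{A} = (a_{ij})$ such that, for all $i$,
\begin{equation}
\label{eq:lift}
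w_i A = \sum_j a_{ij} w_j
\quad \text{and} \quad
a_{ii} = 0 \, .
\end{equation}
We call $\hat{A}$ the \emph{lift} of $A$. By uniqueness, its entries are linear forms in $A$.

\begin{theorem}
\label{thm:main}
Let $R$ be a commutative ring and $n \ge 1$. If $A,B,C \in R^{n \times n}$ have lifts $(a_{ij})$, $(b_{ij})$, $(c_{ij})$, then
\begin{equation}
\label{eq:main}
\tr ABC = (\tr A)(\tr B)(\tr C) + \sum_{i,j,k \text{ distinct}} a_{ij} \, b_{jk} \, c_{ki} \, .
\end{equation}
Hence $\T_n$ has rank at most $1+(n+1)n(n-1) = n^3-n+1$ over $R$.
\end{theorem}

\begin{proof}
Let $W$ be the matrix with rows $w_i$, so that $\hat{A}W = WA$. The map $x \mapsto xW$ sends $R^{n+1}$ onto $R^n$, and its kernel is the line $L$ spanned by $(1,\ldots,1)$. The equation $\hat{A}W = WA$ says that $\hat{A}$ preserves $L$ and acts as $A$ on the quotient $R^{n+1}/L \cong R^n$. So in the basis consisting of $(1,\ldots,1)$ and fixed preimages of the standard basis of $R^n$, the three lifts take the form
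\[
\begin{pmatrix} \alpha & 0 \\ * & A \end{pmatrix} , \quad
\begin{pmatrix} \beta & 0 \\ * & B \end{pmatrix} , \quad
\begin{pmatrix} \gamma & 0 \\ * & C \end{pmatrix}
\]
for some scalars $\alpha,\beta,\gamma$. Writing $\tr \hat{A}\hat{B}\hat{C}$ in this basis and in the standard one gives
\[
\alpha\beta\gamma + \tr ABC = \sum_{i,j,k} a_{ij} \, b_{jk} \, c_{ki} \, .
\]
In the standard basis the lifts have zero diagonal, so only distinct $i,j,k$ contribute on the right. For the same reason they have zero trace, so $\alpha = -\tr A$, $\beta = -\tr B$, and $\gamma = -\tr C$.
\end{proof}

For instance, if $w_1,\ldots,w_n$ is the standard basis of $\Z^n$, then for $i,j \le n$ we have
\[
a_{ij} = A_{ij} - A_{ii} \, , \quad
a_{i,n+1} = -A_{ii} \, , \quad
a_{n+1,j} = -(A_{1j} + \cdots + A_{nj}) \, .
\]
In this case~\eqref{eq:main} is a trilinear identity with integer coefficients. The algorithm it defines is therefore valid over every ring, commutative or not, and can be applied recursively to block matrices.

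\section{The regular simplex and group orbits}
\label{sec:orbits}

To obtain the formula of Grochow and Moore, we only need to name the entries of the lift when the $w_i$ form a regular simplex.

\begin{corollary}[Grochow and Moore~\cite{GM16}]
If $w_1,\ldots,w_{n+1} \in \R^n$ are unit vectors at the vertices of a regular simplex, then~\eqref{eq:GM} holds.
\end{corollary}

\begin{proof}
These vectors span $\R^n$, sum to zero, and have $\inner{w_i}{w_j} = -1/n$ for $i \ne j$. Thus $w_j - w_i$ has inner product $(n+1)/n$ with $w_j$, and is orthogonal to every $w_\ell$ with $\ell \ne i,j$. Taking its inner product with both sides of~\eqref{eq:lift} gives
\[
a_{ij} = \frac{n}{n+1} \bra{w_i} A \ket{w_j-w_i} = \inner{m_{ij}}{A}
\quad \text{where} \quad
m_{ij} = \frac{n}{n+1} \ket{w_i}\bra{w_j-w_i} \, .
\]
So~\eqref{eq:main} says that the two sides of~\eqref{eq:GM} have the same pairing with every $A \otimes B \otimes C$.
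\end{proof}

As in~\cite{GM16}, the symmetry can now be read off. Let $n \ge 2$. Each $g \in S_{n+1}$ permutes the vertices through an orthogonal matrix $\rho(g)$, and $\rho(g) \, m_{ij} \, \rho(g)^{-1} = m_{g(i)g(j)}$. The terms $m_{ij} \otimes m_{jk} \otimes m_{ki}$ are therefore a single orbit under conjugation by any 3-transitive subgroup $G \subseteq S_{n+1}$, and rotating the three tensor factors permutes them as well. If $G$ is sharply 3-transitive, then each term arises from exactly one group element, and
\[
\T_n = \id^{\otimes 3} + \sum_{g \in G} \rho(g)^{\otimes 3}
\left( m \otimes \sigma m \sigma^{-1} \otimes \sigma^2 m \sigma^{-2} \right)
\rho(g^{-1})^{\otimes 3} \, ,
\]
where $m = m_{12}$ and $\sigma$ represents the element of $G$ that takes $(1,2,3)$ to $(2,3,1)$. When $n$ is a prime power we can take $G = \mathrm{PGL}_2(\F_n)$ acting on the projective line. For $n=2,3,4,5$ this gives $S_3$, $S_4$, $A_5$, and $S_5$, the four groups used in~\cite{GM16}.

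\begin{remark}
The same argument covers the extension to 2-designs in~\cite[Theorem~2.1]{GM17}. Suppose $w_1,\ldots,w_s \in \C^n$ satisfy $\sum_i w_i = 0$ and $(n/s) \sum_i \ket{w_i}\bra{w_i} = \id$, where $\bra{w_i}$ is now the conjugate transpose of $\ket{w_i}$. Let $W$ have rows $\bra{w_i}$, and define $\hat{A}$ by $a_{ij} = (n/s) \bra{w_i} A \ket{w_j-w_i}$. Then $\hat{A}$ has zero diagonal, and the two hypotheses show that $W$ has rank $n$ and $\hat{A}W = WA$. The kernel $K = \{x : xW = 0\}$ may now be larger than $L$. However, for $x \in K$ the entry $(x\hat{A})_j = -(n/s) \sum_i x_i \bra{w_i} A \ket{w_i}$ is independent of $j$, so $\hat{A}$ maps $K$ into $L$. Thus $\hat{A}$ is block triangular with respect to $L \subseteq K \subseteq \C^s$, with diagonal blocks $\alpha$, $0$, and $A$. The zero block contributes nothing to any trace, and~\eqref{eq:main} follows as before, now with $s(s-1)(s-2)+1$ terms.
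\end{remark}

\begin{thebibliography}{BCS97}

\bibitem[BCS97]{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}.
Springer, 1997.

\bibitem[GM16]{GM16}
J.~A. Grochow and C.~Moore.
Matrix multiplication algorithms from group orbits.
arXiv:1612.01527, 2016.

\bibitem[GM17]{GM17}
J.~A. Grochow and C.~Moore.
Designing Strassen's algorithm.
arXiv:1708.09398, 2017.

\bibitem[HA84]{HA}
K.-H. Huang and J.~A. Abraham.
Algorithm-based fault tolerance for matrix operations.
\emph{IEEE Trans. Comput.}, C-33(6):518--528, 1984.

\bibitem[IL19]{IL}
C.~Ikenmeyer and V.~Lysikov.
Strassen's $2 \times 2$ matrix multiplication algorithm: a conceptual perspective.
\emph{Ann. Univ. Ferrara}, 65:241--248, 2019. arXiv:1708.08083.

\bibitem[IM25]{IM}
C.~Ikenmeyer and J.~Moosbauer.
Strassen's algorithm via orbit flip graphs.
arXiv:2503.05467, 2025.

\bibitem[Jac25]{jacob}
B.~Jacob.
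Strassen $2 \times 2$ matrix multiplication from a 3-dimensional volume form.
arXiv:2507.13510, 2025.

\bibitem[Lad76]{laderman}
J.~D. Laderman.
A noncommutative algorithm for multiplying $3 \times 3$ matrices using 23 multiplications.
\emph{Bull. Amer. Math. Soc.}, 82(1):126--128, 1976.

\bibitem[Pan82]{pan}
V.~Y. Pan.
Trilinear aggregating with implicit canceling for a new acceleration of matrix multiplication.
\emph{Comput. Math. Appl.}, 8(1):23--34, 1982.

\bibitem[Str69]{strassen}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numer. Math.}, 13:354--356, 1969.

\bibitem[SZ25]{SZ}
O.~Schwartz and E.~Zwecher.
Towards faster feasible matrix multiplication by trilinear aggregation.
arXiv:2508.01748, 2025.

\end{thebibliography}

\end{document}
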